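\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\lo}{lo}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\setdef}[2]{\{#1\;|\;#2\}}

\title{Linear Descriptions of Symresacks via Greedy Liftings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaibel and Loos described the orbisack, the convex hull of all lexicographically ordered pairs of 0/1-vectors, by block inequalities. We extend their theorem to every lexicographic comparison of two lists of bounded integer variables, where the bounds are arbitrary and variables may occur repeatedly. We obtain an explicit linear description in the original space, an extended formulation of linear size, and a separation algorithm that uses linearly many arithmetic operations. For the symresack of an arbitrary permutation, with binary or general integer variables, we also determine all facets.
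\end{abstract}

\section{Introduction}

A common way to remove symmetric solutions from an integer program is to require that a solution be lexicographically at least as large as its image under a symmetry. The strongest linear relaxation of this requirement is the convex hull of the integer points that satisfy it. For binary variables and a permutation $\pi$ of $[n]=\{1,\dots,n\}$, this is the \emph{symresack}
\[
 \conv\setdef{x\in\{0,1\}^n}{(x_1,\dots,x_n)\succeq(x_{\pi(1)},\dots,x_{\pi(n)})}
\]
of Hojny and Pfetsch~\cite{HP19}, where $\succeq$ denotes the lexicographic order. The case $\pi=(1\,2)(3\,4)\cdots$ is the \emph{orbisack}. Kaibel and Loos~\cite{KL11} proved that the orbisack is described by the bounds and an exponential family of \emph{block inequalities}, and they determined its facets (see also~\cite{Loos11,LMR17}).

Less is known for other permutations. Hojny and Pfetsch~\cite{HP19} gave almost linear time algorithms for optimizing over a symresack and for separating its minimal cover inequalities. These inequalities yield an integer programming formulation, but in general not the convex hull. Hojny~\cite{Hojny20} found complete descriptions of variants with packing, partitioning, or covering constraints for particular classes of permutations. The convex hull is also known when a vector of bounded integer variables is compared with a \emph{constant} vector~\cite{ABS16,BGLP18,Gupte16}. For non-binary variables and arbitrary permutations, propagation algorithms are available~\cite{DH22}. Finally, splitting the feasible points by the position that decides the comparison, as is done in~\cite{KL11,HP19}, gives an extended formulation of size $O(n^2)$ by disjunctive programming~\cite{Balas98}. To our knowledge, no linear description of general symresacks in the original variables has been found so far.

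In this paper we give such a description for a larger class, which we call \emph{comparison polytopes}. Two lists of integer variables are compared, a variable may occur any number of times on either side, and every variable has its own bounds. This covers the local bounds at a branch-and-bound node and, after a substitution, reflection symmetries. We construct a lifting for these polytopes in Section~\ref{sec:lift}. From it we derive in Section~\ref{sec:comp} a complete linear description, an extended formulation of size $O(n)$, and a separation algorithm with $O(n)$ arithmetic operations (Theorem~\ref{thm:main}). In Section~\ref{sec:sym} we determine all facets of binary and integer symresacks (Theorem~\ref{thm:facets}). For orbisacks, this last result is the theorem of Kaibel and Loos.

The overall plan is the lifting method of~\cite{KL11}. From there we take the variables that indicate the deciding position, the idea of choosing them greedily, and the idea of expanding a negative greedy value into an inequality. The rows of an orbisack, however, share no variables. In our setting each tie merges two groups of variables, and the merged group may be compared again later. The main new point is that only two variables of each group matter for the greedy choice.

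\section{The Greedy Lifting}
\label{sec:lift}

Let $V$ be a set of $n$ elements, let $\ell\le u$ be vectors in $\Z^V$, and let $B=\setdef{x\in\R^V}{\ell\le x\le u}$. For a list of pairs $(v_1,v'_1),\dots,(v_m,v'_m)\in V\times V$ we set
\[
 X=\setdef{x\in B\cap\Z^V}{(x_{v_1},\dots,x_{v_m})\succeq(x_{v'_1},\dots,x_{v'_m})}
\]
and call $P=\conv X$ a \emph{comparison polytope}. We write $\chi^K$ for the characteristic vector of $K\subseteq V$, and $x_K$ for the common value of a vector $x$ that is constant on $K$. The symbol $[\,\cdot\,]$ applied to a statement is $1$ if the statement holds and $0$ otherwise.

Regard the pairs as edges of a graph on $V$. If the two ends of a pair are equal or connected by earlier pairs, then ties in the earlier comparisons force a tie in this one, and the pair can be deleted. We therefore assume that the graph is a forest, so that $m\le n-1$. For $0\le i\le m$, let $\Pi_i$ be the partition of $V$ into the components formed by the first $i$ edges. The members of these partitions are the \emph{classes}. Let $L_i$ and $R_i$ be the classes in $\Pi_{i-1}$ that contain $v_i$ and $v'_i$. They are the two \emph{parts} of the class $K_i=L_i\cup R_i\in\Pi_i$. We call the $L_i$ \emph{left} classes and the $R_i$ \emph{right} classes. No class is both left and right. For a class $K$ we put
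\[
 \ell_K=\max_{v\in K}\ell_v\qquad\text{and}\qquad u_K=\min_{v\in K}u_v\,.
\]

Every class $K$ has a \emph{first element} $a(K)$ and a \emph{last element} $b(K)$, defined by $a(\{v\})=b(\{v\})=v$, $a(K_i)=a(L_i)$, and $b(K_i)=b(R_i)$. We abbreviate $a_i=a(K_i)$ and $b_i=b(K_i)$. The definition implies:
\begin{equation}\label{eq:spine}
 \begin{gathered}
 \text{if a class $K\subsetneq K_i$ contains $a_i$, then}\\
 \text{$a(K)=a_i$ and $K=L_h\subseteq L_i$ for some $h\le i$.}
 \end{gathered}
\end{equation}
The same holds for last elements and right classes. Indeed, negating all variables and reversing all pairs interchanges left and right. We will often use this \emph{mirror symmetry} to omit one of two analogous arguments.

Let $B_i$ be the set of points in $B$ that are constant on each class in $\Pi_i$, and let
\[
 P_j=\setdef{x\in B_{j-1}}{x_{L_j}\ge x_{R_j}+1}\quad(j\in[m]),\qquad P_{m+1}=B_m\,.
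\]
The sets $X_j=P_j\cap\Z^V$ partition $X$ according to the comparison that decides. Each $P_j$ is defined by integral bounds and difference constraints. Hence it is an integral (possibly empty) polytope, and $P_j\subseteq P$. For $j\in[m]$, all $x\in P_j$ satisfy $p^j\le x\le q^j$, where for $v\in K\in\Pi_{j-1}$ we define
\[
 p^j_v=\begin{cases}\max\{\ell_{L_j},\ell_{R_j}+1\}&\text{if }K=L_j\\ \ell_K&\text{otherwise,}\end{cases}
 \qquad
 q^j_v=\begin{cases}\min\{u_{R_j},u_{L_j}-1\}&\text{if }K=R_j\\ u_K&\text{otherwise.}\end{cases}
\]

Given $x\in B$, we try to write $x$ as a convex combination that puts as much weight $y_1$ as possible on $P_1$, then as much weight $y_2$ as possible on $P_2$, and so on. Once $y_1,\dots,y_i$ are known, we set $r_i=1-y_1-\dots-y_i$ and, for $K\in\Pi_i$,
\begin{align}
 \hi_i(K)&=\min\Big\{u_Kr_i\ ,\ x_{a(K)}-\sum_{j\le i}p^j_{a(K)}y_j\Big\}\,,\label{eq:hi}\\
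 \lo_i(K)&=\max\Big\{\ell_Kr_i\ ,\ x_{b(K)}-\sum_{j\le i}q^j_{b(K)}y_j\Big\}\,.\label{eq:lo}
\end{align}
The \emph{greedy lifting} computes, for $i=1,2,\dots,m$,
\begin{equation}\label{eq:greedy}
 y_i=\hi_{i-1}(L_i)-\lo_{i-1}(R_i)\,.
\end{equation}
Step $i$ is \emph{regular} if $0\le y_i<r_{i-1}$. The computation stops at the first step that is not regular, and it \emph{fails} if $y_i<0$ in that step.

As an example, consider the binary points with $(x_1,x_2,x_3)\succeq(x_2,x_4,x_1)$. Here $L_2=K_1$ and $R_3=K_2$. For $x=(\frac12,\frac13,0,\frac13)$ we find
\begin{gather*}
 y_1=x_1-x_2=\tfrac16\,,\qquad y_2=(x_1-y_1)-(x_4-y_1)=\tfrac16\,,\\
 y_3=x_3-(x_4-y_1)=-\tfrac16\,.
\end{gather*}
The lifting fails, and expanding $y_3\ge0$ gives the valid inequality $x_1+x_3\ge x_2+x_4$, which cuts off $x$. We first show that the lifting fails for every point of $B$ outside $P$.

\begin{proposition}\label{prop:lift}
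Let $x\in B$. If steps $1,\dots,i$ are regular, then $r_i>0$ and the interval $I_i(K)=[\lo_i(K),\hi_i(K)]$ is nonempty for every $K\in\Pi_i$. If the greedy lifting does not fail, then $x\in P$.
\end{proposition}

\begin{proof}
Clearly $r_i>0$. We prove by induction on $i$ that the intervals are nonempty and that, for every choice of $\theta_K\in I_i(K)$,
\begin{equation}\label{eq:inv}
 \begin{gathered}
 x-\sum_{K\in\Pi_i}\theta_K\chi^K\ \text{ is a nonnegative combination of points of $P$}\\
 \text{whose coefficients sum to $1-r_i$.}
 \end{gathered}
\end{equation}
For $i=0$ this holds because $I_0(\{v\})=\{x_v\}$. Let step $i$ be regular. Write $y=y_i$, $r=r_{i-1}$, $r'=r_i$, $L=L_i$, $R=R_i$, and $\eta=\lo_{i-1}(R)$. Thus $\hi_{i-1}(L)=\eta+y$.

If $y=0$, then $\eta$ lies in both $I_{i-1}(L)$ and $I_{i-1}(R)$, hence in $r[\ell_{K_i},u_{K_i}]$. It follows that $I_i(K_i)=\{\eta\}$. The other intervals do not change, so the claim carries over. Now let $y>0$.

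For $K\in\Pi_i\setminus\{K_i\}$ we have $\varnothing\ne I_{i-1}(K)\subseteq r[\ell_K,u_K]$, and so $\ell_K\le u_K$. Therefore $u_Kr-\ell_Ky\ge u_Kr'$ and $\ell_Kr-u_Ky\le\ell_Kr'$. Comparing end points yields
\begin{equation}\label{eq:old}
 I_i(K)=\big(I_{i-1}(K)-y[\ell_K,u_K]\big)\cap r'[\ell_K,u_K]\,.
\end{equation}
This set contains $(r'/r)I_{i-1}(K)$, so it is nonempty.

For $K=K_i$, write $p=p^i_{a_i}$ and $q=q^i_{b_i}$. The point $(\eta+y,\eta)/r$ lies in the polygon
\[
 \setdef{(\xi_1,\xi_2)\in[\ell_L,u_L]\times[\ell_R,u_R]}{0\le\xi_1-\xi_2\le1}\,.
\]
The vertices of this polygon are integral, so each of them has $\xi_1-\xi_2\in\{0,1\}$. Consequently $\eta=y\zeta+r'\zeta'$ for some $\zeta\in[p-1,q]$ and $\zeta'\in[\ell_K,u_K]$. From $p-1\le q$ we get $p\le u_L$ and $q\ge\ell_R$. Hence $u_Lr-py\ge u_Kr'$ and $\ell_Rr-qy\le\ell_Kr'$, and comparing end points yields
\begin{equation}\label{eq:new}
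 I_i(K)=\big(\eta-y[p-1,q]\big)\cap r'[\ell_K,u_K]\,.
\end{equation}
This set contains $r'\zeta'$.

Now choose any $\theta_K\in I_i(K)$ for $K\in\Pi_i$. By~\eqref{eq:old} and~\eqref{eq:new} there is a point $z\in P_i$ with $z_L=z_R+1$ such that $\sum_K\theta_K\chi^K+yz$ has the value $\eta+y$ on $L$, the value $\eta$ on $R$, and a value in $I_{i-1}(K)$ on every other $K\in\Pi_{i-1}$. The induction hypothesis for these values gives~\eqref{eq:inv}.

Finally, suppose that the lifting does not fail. Then there is an $i\in[m+1]$ such that the steps before $i$ are regular and either $i=m+1$ or $y_i\ge r_{i-1}$. Choose $\theta_K\in I_{i-1}(K)$ for $K\in\Pi_{i-1}$, with $\theta_{L_i}=\hi_{i-1}(L_i)$ and $\theta_{R_i}=\lo_{i-1}(R_i)$ if $i\le m$. Then $\sum_K\theta_K\chi^K\in r_{i-1}P_i$, and~\eqref{eq:inv} shows $x\in P$.
\end{proof}

\section{Comparison Polytopes}
\label{sec:comp}

It remains to find valid inequalities that keep the lifting from failing. The right-hand side of~\eqref{eq:greedy} is the minimum of four affine expressions. We label them by a \emph{type} $\tau_i\in\{0,1,2,3\}$, and we attach to each type two affine functions $f_i,g_i$ on $\R^V$ and an integer $\delta_i$:
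\[
 \begin{array}{c|ccc}
 \tau_i& f_i(x)& g_i(x)&\delta_i\\\hline
 0& u_{L_i}&\ell_{R_i}&\ell_{R_i}-u_{L_i}\\
 1& x_{a_i}&\ell_{R_i}&\ell_{R_i}-\ell_{L_i}\\
 2& u_{L_i}& x_{b_i}& u_{R_i}-u_{L_i}\\
 3& x_{a_i}& x_{b_i}& u_{R_i}-\ell_{L_i}
 \end{array}
\]
With $\gamma_{ij}=g_i(q^j)-f_i(p^j)$ for $j<i$, the expression of type $\tau_i$ exceeds $y_i$ by
\[
 s_i(x,y)=f_i(x)-g_i(x)+\sum_{j<i}\gamma_{ij}y_j-y_i\,.
\]
Let $Q$ be the polyhedron of all $(x,y)\in\R^V\times\R^m$ with
\begin{equation}\label{eq:EF}
 x\in B,\qquad y\ge0,\qquad s_i(x,y)\ge0\ \text{ for all $i\in[m]$ and all four types.}
\end{equation}
For $x\in X_j$, let $y(x)$ be the $j$-th unit vector, or zero if $j=m+1$. Then
\begin{equation}\label{eq:slack}
 s_i(x,y(x))=\begin{cases}
 f_i(x)-g_i(x)-[i=j]&\text{if }i\le j\\
 \big(f_i(x)-f_i(p^j)\big)+\big(g_i(q^j)-g_i(x)\big)&\text{if }i>j\,.
 \end{cases}
\end{equation}
For $i\le j$ we have $f_i(x)\ge x_{L_i}$ and $g_i(x)\le x_{R_i}$, and for $i>j$ we use $p^j\le x\le q^j$. In both cases~\eqref{eq:slack} is nonnegative. Thus the projection of $Q$ to the $x$-space contains $P$.

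We call a \emph{pattern} $\tau\in\{0,1,2,3\}^k$ of length $k\in[m]$ \emph{feasible} if
\begin{gather}
 \delta_1,\dots,\delta_{k-1}\ge0\quad\text{and}\quad\delta_k\ge1\,,\label{eq:feas1}\\
 \ell_{L_i}<u_{L_i}\text{ whenever }\tau_i\in\{1,3\},\quad\text{and}\quad \ell_{R_i}<u_{R_i}\text{ whenever }\tau_i\in\{2,3\}\,.\label{eq:feas2}
\end{gather}
Its \emph{block inequality} is
\begin{equation}\label{eq:block}
 \sum_{i=1}^k\alpha_i\big(f_i(x)-g_i(x)\big)\ge0\,,\quad\text{where }\alpha_k=1\text{ and }\alpha_j=\sum_{i=j+1}^k\gamma_{ij}\alpha_i\text{ for }j<k\,.
\end{equation}
The multipliers are chosen so that, for all $x$ and $y$,
\begin{equation}\label{eq:identity}
 \sum_{i=1}^k\alpha_i\big(f_i(x)-g_i(x)\big)=y_k+\sum_{i=1}^k\alpha_is_i(x,y)\,.
\end{equation}

Suppose that the lifting of $x\in B$ fails in step $k$. For each $i\le k$, let $\tau_i$ record which terms attain the minimum $\hi_{i-1}(L_i)$ and the maximum $\lo_{i-1}(R_i)$, where ties in~\eqref{eq:hi} and~\eqref{eq:lo} go to the first term. Then $s_i(x,y)=0$. If $\tau_i\in\{1,3\}$, Proposition~\ref{prop:lift} gives
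\[
 \ell_{L_i}r_{i-1}\le\hi_{i-1}(L_i)<u_{L_i}r_{i-1}\,,
\]
and the mirrored statement holds if $\tau_i\in\{2,3\}$. This proves~\eqref{eq:feas2}, and it shows $y_i\ge-\delta_ir_{i-1}$ for each type. As $y_i<r_{i-1}$ for $i<k$ and $y_k<0$, the integers $\delta_i$ satisfy~\eqref{eq:feas1}. So $\tau$ is feasible, and by~\eqref{eq:identity} its block inequality is violated by $x$.

By~\eqref{eq:identity}, a block inequality is valid for $Q$, and hence for $P$, provided that its multipliers are nonnegative. This needs a proof, because $\gamma_{ij}$ can be negative when variables repeat.

\begin{proposition}\label{prop:alpha}
For every feasible pattern, $\alpha_1,\dots,\alpha_k\ge0$.
\end{proposition}

\begin{proof}
Let $j<i$. If $a_i\ne a_j$, then $a_i\notin K_j$ by~\eqref{eq:spine}, and $p^j_{a_i}\le\ell_{L_i}$. If $a_i=a_j$, then $K_j\subseteq L_i$, and $p^j_{a_i}\le\ell_{L_i}+1$. Together with the mirrored estimates, this gives
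\begin{equation}\label{eq:gamma}
 \gamma_{ij}\ge\delta_i-[\tau_i\in\{1,3\},\,a_i=a_j]-[\tau_i\in\{2,3\},\,b_i=b_j]\,.
\end{equation}

Fix $j<k$ and assume $\alpha_{j+1},\dots,\alpha_k\ge0$. By mirror symmetry we may assume that $K_j$ is not a right class. Then $b_h\notin K_j$ for all $h>j$. If all $\gamma_{ij}$ are nonnegative, we are done. Otherwise let $i>j$ be minimal with $\gamma_{ij}<0$. By~\eqref{eq:gamma} and~\eqref{eq:feas1},
\[
 \gamma_{ij}=-1,\qquad\delta_i=0,\qquad\tau_i\in\{1,3\},\qquad a_i=a_j,\qquad i<k\,.
\]
We claim that $\gamma_{hj}\ge\gamma_{hi}$ for $i<h\le k$. The claim implies
\[
 \alpha_j\ge-\alpha_i+\sum_{h=i+1}^k\gamma_{hi}\alpha_h=0\,.
\]

As classes only grow, we have $q^j_v\ge q^i_v$ for $v\notin R_j$ and $p^j_v\le p^i_v$ for $v\notin L_j$. Hence $g_h(q^j)\ge g_h(q^i)$. Likewise $f_h(p^j)\le f_h(p^i)$, except possibly when $\tau_h\in\{1,3\}$ and $a_h\in L_j$. In that case $a_h=a_j=a_i$ and $K_i\subseteq L_h$, so~\eqref{eq:feas2} yields
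\[
 \ell_{L_i}\le\ell_{L_h}<u_{L_h}\le u_{R_i}\,.
\]
Since $\delta_i=0$, this rules out $\tau_i=3$. Thus $\tau_i=1$ and $\ell_{R_i}=\ell_{L_i}$. We conclude that $p^i_{a_h}=\ell_{L_i}+1\ge p^j_{a_h}$, which proves the claim.
\end{proof}

We arrive at the first main result.

\begin{theorem}\label{thm:main}
Every comparison polytope $P$ is completely described by the bounds $\ell\le x\le u$ and the block inequalities~\eqref{eq:block} of the feasible patterns. The system~\eqref{eq:EF} is an extended formulation of $P$ with $m\le n-1$ additional variables and $2n+5m$ inequalities. Given the forest of classes, the separation problem for $P$ can be solved with $O(n)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
We have seen that $P$ lies in the projection of $Q$, that this projection satisfies all bounds and block inequalities, and that the lifting does not fail for a point satisfying them. By Proposition~\ref{prop:lift}, the three sets coincide.

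To separate $x$, check the bounds and run the lifting. When a class $K$ is created in step $h$ (with $h=0$ for singletons), store $\ell_K$, $u_K$, $r_h$, and the second terms in~\eqref{eq:hi} and~\eqref{eq:lo}. For any later $i$ with $K\in\Pi_i$, the current terms arise from the stored ones by subtracting $\ell_K(r_h-r_i)$ and $u_K(r_h-r_i)$, respectively. So each step takes $O(1)$ operations. Suppose that the lifting fails in step $k$. With the pattern fixed, $y_k$ has been computed from $x$ by $O(n)$ affine assignments, each with a bounded number of terms. Substituting these assignments into $y_k$ in reverse order gives the coefficients of the violated block inequality with $O(n)$ operations.
\end{proof}

\begin{rem}
The theorem also covers lists whose entries have the form $\pm x_v+\kappa$ with $\kappa\in\Z$, and thus signed permutations. Process the pairs in order. If a pair joins two components, apply one substitution $x_v\mapsto\pm x_v+\kappa$ to all variables of one of them, so that the pair becomes a comparison of two variables. The earlier pairs keep this form, possibly with their sides exchanged. If a pair closes a cycle, then under the earlier ties the difference of its entries equals $\kappa$ or $\pm2x_v+\kappa$ for some $\kappa\in\Z$. It can then be replaced by a comparison that involves new fixed variables. If a tie is impossible, this comparison ends the list.
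\end{rem}

\section{Symresacks}
\label{sec:sym}

From now on we assume that $\ell=0$, that $u_v\ge1$ for all $v$, and that $u$ is constant on every class. With the pairs $(i,\pi(i))$, this includes the symresack of any permutation $\pi$, as well as its analogue for general integer variables with $\pi$-invariant bounds. The polytope $P$ is full-dimensional, since $X$ contains $0$, all $\chi^{L_i}$, and all $\chi^K$ with $K\in\Pi_m$. The mirror symmetry now takes the form $x\mapsto u-x$.

Write $N_i=u_{K_i}$. We have $p^j=\chi^{L_j}$ and $q^j=u-\chi^{R_j}$. The feasible patterns are the $\tau\in\{1,2,3\}^k$ with $\tau_k=3$, and~\eqref{eq:block} becomes
\begin{gather*}
 \sum_{\tau_i=1}\alpha_ix_{a_i}+\sum_{\tau_i=2}\alpha_i(N_i-x_{b_i})+\sum_{\tau_i=3}\alpha_i(x_{a_i}-x_{b_i})\ge0\,,\\
 \text{with}\quad\gamma_{ij}=N_i[\tau_i=3]-[\tau_i\ne2,\,a_i=a_j]-[\tau_i\ne1,\,b_i=b_j]\,.
\end{gather*}
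Let $F_\tau$ be the face defined by this inequality. To find the facets among these faces, we use the following monotonicity property, where $\varepsilon_K=1$ for left classes and $\varepsilon_K=-1$ for all other classes:
\begin{equation}\label{eq:mono}
 x\in X\ \text{ and }\ x+\varepsilon_K\chi^K\in B\quad\Longrightarrow\quad x+\varepsilon_K\chi^K\in X\,.
\end{equation}
Indeed, if $K$ is a part of $K_i$, the move preserves the first $i-1$ differences $x_{v_h}-x_{v'_h}$ and increases the $i$-th. If $K\in\Pi_m$, it preserves all of them.

Fix a feasible pattern $\tau$ of length $k$. A class $K_j$ with $j<k$ and $\tau_j\in\{1,2\}$ is \emph{marked}, and $\tau_j$ is its \emph{type}. All other classes are unmarked. The \emph{main part} of a marked class is its left part for type~1 and its right part for type~2. The other part is its \emph{minor part}. We call $\tau$ \emph{closed} if
\begin{itemize}
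 \item for every $i<k$, each marked part of $K_i$ has type $\tau_i$, and
 \item $L_k$ is not of type~2, and $R_k$ is not of type~1.
\end{itemize}
For a closed pattern, any $K_i$ with $i<k$ that contains a marked class is thus marked with the same type.

Let $\tau$ be closed. An index $j\in[k-1]$ is \emph{active} unless $K_j$ and its main part are both marked. A class is \emph{null} if it is an unmarked minor part of a marked class, or if it belongs to $\Pi_k$ and contains no marked class. For $0\le i\le k$, let $E_i$ be the affine space of all $x\in\R^V$ that are constant on the classes in $\Pi_i$ and satisfy, for all $h\le i$,
\[
 x_{K_h}=0\ \text{ if }\tau_h=1,\qquad x_{K_h}=N_h\ \text{ if }\tau_h=2\,.
\]
Then $\R^V=E_0\supseteq E_1\supseteq\dots\supseteq E_k$. For $i<k$, the space $E_i$ is nonempty, and the vectors $\chi^K$ of the unmarked $K\in\Pi_i$ form a basis of its directions. If $L_k$ and $R_k$ are both marked, then $E_k=\varnothing$, and the unmarked classes in $\Pi_{k-1}$ are exactly the null classes in $\Pi_k$. Otherwise $E_k$ is a hyperplane in $E_{k-1}$, and the null classes in $\Pi_k$ give a basis of its directions.

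With $Z=X\cap E_k$, we call a closed pattern \emph{essential} if the following two conditions hold.
\begin{itemize}
 \item[(E1)] $Z\ne\varnothing$, unless $L_k$ and $R_k$ are both marked.
 \item[(E2)] Every null class $K$ has at least one of the following properties:
 \begin{itemize}
  \item[(a)] there is an active $j$ such that $K\in\Pi_j\setminus\{K_j\}$, or such that $K=K_j$ and $N_j\ge2$;
  \item[(b)] $K\in\Pi_k$, and $x_K$ is not constant on $Z$.
 \end{itemize}
\end{itemize}
The conditions on $Z$ are easy to test. If $E_k\ne\varnothing$, let $z^\star\in E_k$ have the value $u_K$ on the null left classes $K\in\Pi_k$ and the value $0$ on the other null classes in $\Pi_k$. By~\eqref{eq:mono}, $Z\ne\varnothing$ is equivalent to $z^\star\in X$, and a null class $K\in\Pi_k$ satisfies (b) if and only if $z^\star-\varepsilon_K\chi^K\in X$.

Next we name some points of $F_\tau$. Call a class \emph{low} if it is of type~1 or an unmarked left class, and \emph{high} otherwise. For $j\in[k-1]$, let $x^j\in X_j$ agree with $\chi^{L_j}$ on the low classes in $\Pi_j$ and with $u-\chi^{R_j}$ on the high ones. For an essential pattern, pick any $z\in Z$ if $Z\ne\varnothing$. Let $A$ be the smallest affine space that contains $z$ (if it exists) and the points $x^j$ with $j$ active, and that is parallel to $\chi^K$ for every null class $K$. This space is nonempty, because $Z=\varnothing$ implies $k>1$, and then the index $1$ is active.

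\begin{proposition}\label{prop:suff}
If $\tau$ is essential, then $F_\tau$ is a facet of $P$, and $A=\aff F_\tau$ for every choice of $z$.
\end{proposition}

\begin{proof}
We first show $A\subseteq\aff F_\tau$. Let $j$ be active, and let $x\in X_j$ differ from $x^j$ by a linear combination of the $\chi^K$ with $K\in\Pi_j$ null. We claim that $x\in F_\tau$. By~\eqref{eq:identity} it suffices that the slacks~\eqref{eq:slack} vanish for $i\le k$. This is clear if $\tau_i=3$ and $i\le j$. If $\tau_i=1$ and $i<j$, then $a_i\notin L_j$, since otherwise $L_j$ and $K_j$ would be of type~1 and $j$ would not be active. By mirror symmetry, we therefore only need
\[
 x_{a_i}=\chi^{L_j}_{a_i}\qquad\text{whenever $\tau_i=1$, or $\tau_i=3$ and $i>j$.}
\]
This holds if the class $K\in\Pi_j$ containing $a_i$ is low and not null. If $i\le j$, then $K\supseteq K_i$ is of type~1. If $i>j$, then $K=L_h\subseteq L_i$ for some $h\le i$, by~\eqref{eq:spine}. Neither $K$ nor $K_h$ is of type~2, since otherwise $K_i$ (if $i<k$) or $L_k$ (if $i=k$) would be of type~2. So $K$ is low, is not a minor part, and is not in $\Pi_k$. This proves the claim.

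In particular $x^j\in F_\tau$, and $\chi^K$ is parallel to $F_\tau$ for every null class with property~(a). By~\eqref{eq:slack} and~\eqref{eq:identity} we also have $Z\subseteq F_\tau$. For a null class with property~(b), \eqref{eq:mono} provides two points of $Z$ that differ by $\chi^K$. Hence $A\subseteq\aff F_\tau$. Moreover $F_\tau\ne P$, because the point $\chi^{L_k}\in X_k$ has $y_k=1$ in~\eqref{eq:identity}.

It remains to show $\dim A\ge n-1$. Let $A'$ be the affine hull of $A$ and one point of $E_{k-1}\setminus E_k$. By (E1) and the description of $E_k$ above, $E_{k-1}\subseteq A'$. Suppose that $E_j\subseteq A'$ for some $j\in[k-1]$. To obtain $E_{j-1}\subseteq A'$, we show that $\chi^K$ is parallel to $A'$ for each unmarked part $K$ of $K_j$. If $K$ is a minor part, it is null. In all other cases $j$ is active, so $x^j\in A'$. If $K_j$ is low, then $x^j-\chi^{L_j}\in E_j$, and if $K_j$ is high, then $x^j+\chi^{R_j}\in E_j$. This settles the main part of a marked $K_j$, and one part of an unmarked $K_j$. In the latter case $\chi^{K_j}$ is parallel to $E_j$, which settles the other part. By induction, $A'\supseteq E_0=\R^V$.
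\end{proof}

For the converse we read off a pattern from a given facet. A dimension count then forces this pattern to be essential.

\begin{proposition}\label{prop:nec}
Every facet of $P$ that is not defined by a bound equals $F_\tau$ for some essential pattern $\tau$.
\end{proposition}

\begin{proof}
Let the facet $F$ be defined by $\langle c,x\rangle\ge\beta$. Write $c(K)=\sum_{v\in K}c_v$ and $t^\pm=\max\{\pm t,0\}$, and set
\[
 w_i=\max_{x\in B_i}\big(\beta-\langle c,x\rangle\big)=\beta+\sum_{K\in\Pi_i}u_Kc(K)^-\,.
\]
We have $w_0\ge\dots\ge w_m$. Here $w_m\le0$ since $B_m\subseteq P$. Also $w_0>0$, since otherwise the inequality would define a facet of $B$. Let $k$ satisfy $w_k\le0<w_{k-1}$. With $t_i=c(K_i)$ and $d_i=c(L_i)+t_i^-$, direct calculation gives
\begin{gather}
 c(L_i)=d_i-t_i^-,\qquad c(R_i)=t_i^+-d_i\,,\label{eq:parts}\\
 w_{i-1}=w_i+N_i\big(d_i^-+(d_i-|t_i|)^+\big)\,,\label{eq:w}\\
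 \langle c,x\rangle-\beta=d_i(x_{L_i}-x_{R_i})-w_i+\rho_i(x)\qquad\text{for }x\in B_{i-1}\,,\label{eq:value}
\end{gather}
where
\[
 \rho_i(x)=t_i^+x_{R_i}+t_i^-(N_i-x_{L_i})+\sum_{K\in\Pi_i\setminus\{K_i\}}\big(c(K)^+x_K+c(K)^-(u_K-x_K)\big)
\]
is a sum of nonnegative terms. The set $X_i$ contains a point with $\rho_i=0$ and $x_{L_i}-x_{R_i}=1$, and one with $\rho_i=0$ and $x_{L_i}-x_{R_i}=N_i$. Validity therefore implies $d_i\ge w_i$ and $N_id_i\ge w_i$.

For $j<k$ we thus have $d_j\ge w_j>0$. Call such a $j$ \emph{tight} if $d_j=w_j$. Then $F\cap X_j$ is nonempty exactly if $j$ is tight, and in that case
\begin{equation}\label{eq:tight}
 F\cap X_j=\setdef{x\in X_j}{x_{L_j}=x_{R_j}+1,\ \rho_j(x)=0}\,.
\end{equation}
For the index $k$ we have $w_k+N_kd_k^-\le0$, so~\eqref{eq:w} forces $d_k>|t_k|$. Hence $c(L_k)>0>c(R_k)$ and $F\cap X_k=\varnothing$. Let $G_j=F\cap X\cap B_j$. Then $G_{k-1}=G_k$, and by~\eqref{eq:value}
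\begin{equation}\label{eq:top}
 x\in G_k\quad\Longrightarrow\quad w_k=0\ \text{ and }\ \rho_k(x)=0\,.
\end{equation}

\emph{The pattern.} Set $\tau_k=3$ and, for $j<k$,
\[
 \tau_j=\begin{cases}
 1&\text{if $t_j\ge w_j$ and $x_{K_j}=0$ for all $x\in G_j$}\\
 2&\text{if $t_j\le-w_j$ and $x_{K_j}=N_j$ for all $x\in G_j$}\\
 3&\text{otherwise.}
 \end{cases}
\]
Let $K_j$ be of type~1 and a part of $K_i$, where $i<k$. If $K_j=R_i$, then $t_i^+=t_j+d_i\ge w_i$. If $K_j=L_i$, then~\eqref{eq:parts} and~\eqref{eq:w} give
\[
 d_i-t_i^-=t_j\ge w_{i-1}\ge w_i+d_i-|t_i|\,,
\]
so again $t_i^+\ge w_i$. The points of $G_i\subseteq G_j$ are constant on $K_i$ and thus vanish there. Hence $\tau_i=1$. Together with the mirrored argument and $c(L_k)>0>c(R_k)$, this shows that $\tau$ is closed. By definition $G_k\subseteq Z$. Furthermore, every tight index $j$ is active: a point of $F\cap X_j$ lies in $G_h$ for all $h<j$ and has $x_{L_j}>0$ and $x_{R_j}<N_j$, so $L_j$ is not of type~1 and $R_j$ is not of type~2.

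\emph{The dimension count.} Call a class $K$ \emph{free} if $c(K)=0$ and $K$ has property~(a) with a tight index $j$. Free classes are unmarked. By~\eqref{eq:tight}, any two points of $F\cap X_j$ differ by a combination of the $\chi^K$ with $K\in\Pi_j$ free. For $0\le j<k$, let $U_j\subseteq\R^V\times\R$ be the linear span of
\[
 \setdef{(x,1)}{x\in G_j}\ \cup\ \setdef{(\chi^K,0)}{K\in\Pi_j\cup\dots\cup\Pi_{k-1}\text{ free}}\,,
\]
and let $\nu_j$ be the number of unmarked classes in $\Pi_j$. As $F$ is a facet, $\dim U_0=n=\nu_0$. We claim that
\begin{equation}\label{eq:count}
 \dim U_{k-1}\le\nu_{k-1}\quad\text{and}\quad\dim U_{j-1}-\dim U_j\le\nu_{j-1}-\nu_j\ \text{ for }j\in[k-1]\,.
\end{equation}

The free classes in $\Pi_{k-1}$ differ from $L_k$ and $R_k$, so they are null classes in $\Pi_k$. Since $G_{k-1}=G_k\subseteq E_k$, we get
\[
 \dim U_{k-1}\le[G_k\ne\varnothing]+\big|\setdef{K\in\Pi_k\text{ null}}{K\text{ free or $x_K$ not constant on $G_k$}}\big|\,.
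\]
If $L_k$ and $R_k$ are both marked, then $G_k=\varnothing$ and $\Pi_k$ has $\nu_{k-1}$ null classes. Otherwise it has $\nu_{k-1}-1$ null classes. This proves the first inequality in~\eqref{eq:count}.

The space $U_{j-1}$ is generated by $U_j$, one point of $F\cap X_j$ if $j$ is tight, and the free parts of $K_j$. If $K_j$ is marked, then $\nu_{j-1}-\nu_j$ is the number of its unmarked parts. Its main part is not free, by~\eqref{eq:parts}. The index $j$ can be tight only if the main part is unmarked, and the minor part can be free only if it is unmarked. So~\eqref{eq:count} holds in this case.

If $K_j$ is unmarked, then so are its parts, and $\nu_{j-1}-\nu_j=1$. If $c$ has nonzero sum on both parts, the dimension grows by at most $[j\text{ is tight}]$. Otherwise we may assume $c(R_j)=0$, so that $c(L_j)=t_j=d_j\ge w_j$. As $\tau_j\ne1$, some $x\in G_j$ has $x_{K_j}\ge1$. Then $x-\chi^{R_j}\in F\cap X_j$. Thus $j$ is tight, and $U_{j-1}\subseteq U_j+\R(\chi^{R_j},0)$. This completes the proof of~\eqref{eq:count}.

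The inequalities~\eqref{eq:count} add up to $\dim U_0\le\nu_0$, so all of them are equations. By the arguments just given, this means:
\begin{itemize}
 \item every active index is tight;
 \item every null class $K$ is free, or belongs to $\Pi_k$ and has $x_K$ not constant on $G_k$;
 \item $G_k\ne\varnothing$ unless $L_k$ and $R_k$ are both marked.
\end{itemize}
Hence $\tau$ is essential. In view of~\eqref{eq:top}, we also have $c(K)=0$ for all null classes $K$.

\emph{The two facets agree.} We show by downward induction on $j<k$ that every unmarked $K\in\Pi_j$ has $0\le c(K)\le w_j$ if it is low, and $-w_j\le c(K)\le0$ if it is high. This is clear for null classes. For $j=k-1$ it remains to consider $L_k$ and $R_k$, and by mirror symmetry only $L_k$. If $L_k$ is unmarked, then either $R_k$ is of type~2, or $K_k$ is null and not free. In both cases some $x\in G_k$ has $x_{K_k}>0$. By~\eqref{eq:top} we get $t_k\le0$ and $w_k=0$, and so $w_{k-1}=N_kc(L_k)$, as required.

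For the step from $j$ to $j-1$, recall that $w_j\le w_{j-1}$. If $K_j$ has an unmarked part that is not null, then $j$ is active, so $d_j=w_j$. By~\eqref{eq:parts}, a main part then has sum $w_j$ for type~1 and $-w_j$ for type~2. If $K_j$ is unmarked, then $|t_j|\le w_j$, so $c(L_j)\in[0,w_j]$ and $c(R_j)\in[-w_j,0]$. This completes the induction.

Marked classes have the corresponding signs by definition. Thus $\rho_j(x^j)=0$, and~\eqref{eq:tight} gives $x^j\in F$ for every active $j$. If $Z\ne\varnothing$, we may choose $z\in G_k$. Then $A\subseteq\aff F$, and Proposition~\ref{prop:suff} yields $F=F_\tau$.
\end{proof}

Finally we turn to the bounds. Call $k\in[m]$ \emph{short} if $k=1$, or if $N_k=1$ and every $j<k$ has $a_j=a_k$ or $b_j=b_k$. For a short index, the pattern $(3,\dots,3)$ of length $k$ has $\gamma_{kj}=0$ and hence $\alpha_j=0$ for all $j<k$. Its block inequality is $x_{a_k}\ge x_{b_k}$, so neither $x_{a_k}\ge0$ nor $x_{b_k}\le N_k$ defines a facet. These are the only exceptions.

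\begin{theorem}\label{thm:facets}
Let $P$ be a comparison polytope with $\ell=0$ and positive upper bounds that are constant on every class, for instance the symresack of an arbitrary permutation. The facets of $P$ are exactly the faces defined by
\begin{itemize}
 \item the block inequalities of the essential patterns, and
 \item the bounds $0\le x_v\le u_v$, except for $x_{a_k}\ge0$ and $x_{b_k}\le N_k$ with $k$ short.
\end{itemize}
After removing repetitions, these inequalities form a complete and irredundant linear description of $P$.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:suff} and~\ref{prop:nec} and mirror symmetry, only the lower bounds are left. Suppose that $x_v\ge0$ does not define a facet. We must show $v=a_k$ for some short $k$. By~\eqref{eq:mono}, applied to singletons, the face is parallel to the unit vector of every coordinate that is not constant on it. So some coordinate $v'\ne v$ is constant on the face, and its value is $0$ because $0\in X$. That is,
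\begin{equation}\label{eq:none}
 \text{no $x\in X$ has $x_v=0<x_{v'}$.}
\end{equation}
As $X$ contains all $\chi^{L_i}$ and all $\chi^K$ with $K\in\Pi_m$, there is a $k$ with $v\in L_k$ and $v'\in R_k$.

Let $j<k$, and let $C\in\Pi_{j-1}$ contain $v'$. If $v\notin L_j$ and $v'\notin R_j$, then $\chi^{L_j\cup C}\in X_j$ contradicts~\eqref{eq:none}. So $v\in L_j$ or $v'\in R_j$. Since $K_j$ does not contain both $v$ and $v'$, it follows that $v\notin R_j$ and $v'\notin L_j$. Therefore $v=a_k$ and $v'=b_k$, and every $j<k$ has $a_j=a_k$ or $b_j=b_k$. If $k$ is short, we are done. Otherwise $k\ge2$ and $N_k\ge2$. Then $v'\in R_1$ is impossible, because $\chi^{L_1}+\chi^{K_1}\in X_1$ would contradict~\eqref{eq:none}. Hence $v\in L_1$, which means $v=a_1$.
\end{proof}

Suppose that the pairs are disjoint. Then all feasible patterns are closed, all indices are active, and only the index $1$ is short. Condition (E1) holds, and the null classes in $\Pi_k$ satisfy (b). The minor part of a marked $K_j$ satisfies (a) exactly if $j>1$. So a feasible pattern is essential if and only if $\tau_1=3$, and its multipliers are
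\[
 \alpha_j=N_k\prod_{j<i<k,\ \tau_i=3}(N_i+1)\qquad(j<k)\,.
\]
For $N_1=\dots=N_m=1$ this is the orbisack theorem of Kaibel and Loos~\cite{KL11}, in which all nonzero coefficients are powers of two up to sign.

Longer cycles lead to other coefficients even for binary variables. The pattern $(3,\dots,3)$ is always essential, since it has no marked classes and $0,u\in Z$. If $K_j$ is alternately the left and the right part of $K_{j+1}$, then $\alpha_j=\alpha_{j+2}+\dots+\alpha_k$ for $j<k$. Thus $\alpha_{k-1},\alpha_{k-2},\dots$ are the Fibonacci numbers $0,1,1,2,3,5,\dots$. For example, the symresack of the cycle $(1\,2\,4\,6\,8\,7\,5\,3)$ has the facet
\[
 8x_1+3x_3+x_5+x_7\ \ge\ 5x_2+5x_4+2x_6+x_8\,.
\]

\section{Conclusions}

The lifting method yields the convex hull of any single lexicographic comparison over an integer box, and it turns into a separation algorithm with linearly many operations. Two questions are not settled here. When the bounds differ within a class, the description in Theorem~\ref{thm:main} is complete, but we have not identified its facets. Also, our results concern one comparison at a time. They give valid inequalities for full orbitopes with three or more columns (see~\cite{BFR17,Loos11}), but we claim no complete description of those polytopes.

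\end{document}
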